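# Exact error orders for some vector extrapolation methods without a spectral gap or polynomial coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sidi and Bridger bounded the errors of four vector extrapolation methods (MPE, RRE, MMPE and TEA) for sequences $x_m\sim s+\sum_j P_j(m)\lambda_j^m$. Their $P_j$ are polynomials, and the order $k$ must match a gap in the moduli $|\lambda_j|$. We allow the $P_j$ to be series in real powers of $m$, keep a linear independence assumption on the leading coefficients, and find for every $k$ the exact order of the smallest attainable error. RRE attains this order stably for all large indices $n$. So do the other methods when no tie occurs, MMPE and TEA under nondegeneracy conditions. If the $(k+1)$st modulus, suitably counted, is at most 1, then MPE attains it on a set of $n$ with bounded gaps, ties or not, without any positivity assumption. If moreover the iteration is linear with algebraic data, and the ratios of the tied eigenvalues generate a torsion-free group, MPE has the optimal root rate along the whole sequence. Examples show that these conditions cannot simply be dropped. Finally, we find the root rate of RRE for every bounded iteration operator $A$ on a Hilbert space with $I-A$ invertible.

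## 1. Introduction

Throughout, $B$ is a complex normed space. Whenever MPE or RRE is discussed, the norm comes from an inner product $(\cdot,\cdot)$, linear in its second argument. We consider sequences in $B$ of the form

$$x_m\sim s+\sum_{j\ge1}\lambda_j^m\sum_{l\ge0}y_{jl}\,m^{\alpha_{jl}}\qquad(m\to\infty),\tag{1.1}$$

where each sum may be finite or infinite. The $\lambda_j$ are distinct complex numbers other than 0 and 1. Their moduli are nonincreasing, and no modulus is repeated infinitely often. For each $j$, the exponents $\alpha_{j0}>\alpha_{j1}>\cdots$ are real, tend to $-\infty$ if there are infinitely many, and satisfy:

$$\text{if }\alpha\ne0\text{ is one of them, then so is }\alpha-1.\tag{1.2}$$

A finite list of exponents is therefore $p_j,p_j-1,\dots,0$. When all lists are finite we speak of the *polynomial case*. Infinite lists, such as $-\frac32,-\frac52,\dots$ or $-\frac13,-\frac23,-\frac43,-\frac53,\dots$, arise from algebraic branch points of $\sum x_mz^m$.

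To give (1.1) a precise meaning, order pairs of reals lexicographically. For $\rho$ among the $|\lambda_j|$ and $\beta$ real, put $J(\rho,\beta)=\{(j,l):(|\lambda_j|,\alpha_{jl})\ge(\rho,\beta)\}$. Whenever this set is finite, we require

$$x_m=s+\sum_{(j,l)\in J(\rho,\beta)}y_{jl}\,m^{\alpha_{jl}}\lambda_j^m+o(m^\beta\rho^m).\tag{1.3}$$

We next recall the methods. Let $\mathcal P_k$ be the space of polynomials $P(\lambda)=\sum_{i=0}^k\gamma_i\lambda^i$, with $\|P\|=\sum|\gamma_i|$. For any sequence $c_m$, write $c_n[P]=\sum_i\gamma_ic_{n+i}$. Put $e_m=x_m-s$ and $u_m=x_{m+1}-x_m$, and fix integers $k\ge1$ and $q\ge0$. Each method approximates $s$ by

$$s_{n,k}=x_{n+q}[P],\qquad P\in\mathcal P_k,\quad P(1)=1,\tag{1.4}$$

where $P$ satisfies the following equations for $0\le i\le k-1$.

1. Modified Minimal Polynomial Extrapolation (MMPE): $Q_{i+1}(u_n[P])=0$.
2. Topological Epsilon Algorithm (TEA): $Q(u_{n+i}[P])=0$.
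3. Minimal Polynomial Extrapolation (MPE): $(u_{n+i},u_n[P])=0$.
4. Reduced Rank Extrapolation (RRE): $(u_{n+i+1}-u_{n+i},u_n[P])=0$.

Here $Q,Q_1,\dots,Q_k$ are bounded linear functionals. We say that $s_{n,k}$ *exists* if there is exactly one such $P$. *Stability* means that $\|P\|$ stays bounded as $n\to\infty$.

Extending [6,13], Sidi and Bridger [12, Theorems 3.1 and 3.2] treated the polynomial case with linearly independent $y_{jl}$. They assumed

$$|\lambda_t|>|\lambda_{t+1}|,\qquad k=\sum_{j\le t}(p_j+1),\tag{1.5}$$

together with nondegeneracy conditions for MMPE and TEA. They proved stability and the bound $s_{n,k}-s=O(n^{p_{t+1}}|\lambda_{t+1}|^n)$, where $p_{t+1}$ is the largest degree belonging to the modulus $|\lambda_{t+1}|$.

Sidi [8] later obtained rates for the remaining $k$ for RRE and MPE applied to linear iterations. For MPE this uses a positivity condition on the Hermitian part of $I-A$. Intermediate orders were also studied through an integer programming problem, for Padé approximants in [7] and for vector-valued rational approximants in [9]. The exponents $p_j-2l$ that occur below are implicit in that problem. Non-integer exponents were treated for the scalar Shanks transformation in [10]. Adukov [1] studied the limit points of poles in an intermediate Padé row, and his work is the precedent for our description by a group of phases.

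In the polynomial case our upper bounds overlap with those of [8,9,12]. To our knowledge, the following are new:

- the exact error order for every $k$ in the class (1.1), with the leading term for RRE, including ties (Theorem 3.1);
- the convergence theory of MPE for every $k$ without a positivity condition (Theorem 3.2);
- the exact root rate for general bounded operators with $I-A$ invertible (Theorem 6.1).

Section 2 gives two sources of sequences (1.1). Section 3 states the main results, Section 4 illustrates them and tests their hypotheses, and Section 5 proves them. Section 6 treats general operators.

## 2. Examples: defective matrices and an operator on the half-line

Let $x_{m+1}=Ax_m+b$ with $I-A$ invertible, so that $e_m=A^me_0$.

Suppose first that $A$ is a matrix. Let $e^{(j)}\neq0$ be the component of $e_0$ in the generalized eigenspace of an eigenvalue $\lambda_j\ne0$. Let $p_j$ be the largest integer with $(A-\lambda_j)^{p_j}e^{(j)}\ne0$. For large $m$,

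$$e_m=\sum_j\sum_{l=0}^{p_j}\binom ml\lambda_j^{m-l}(A-\lambda_j)^le^{(j)} .$$

The vectors $(A-\lambda_j)^le^{(j)}$ are linearly independent. Expanding the binomials gives the polynomial case of (1.1) with independent $y_{jl}$, as in [12].

For the second example, let $B=\ell^2(\{1,2,\dots\})$ and

$$(Av)_i=\sigma_1v_{i+1}+\sigma_2v_{i-1},\qquad v_0=0,\quad \sigma_1>\sigma_2>0,\quad\sigma_1+\sigma_2<1.\tag{2.1}$$

This is the Jacobi iteration for a discrete convection–diffusion–reaction equation on a half-line. Put $\kappa=\sqrt{\sigma_2/\sigma_1}$, $\lambda_1=-\lambda_2=2\sqrt{\sigma_1\sigma_2}$ and $g(t)=(\kappa^{i-1}\sin it)_{i\ge1}$. Then $g$ is a smooth $\ell^2$-valued function, odd about $0$ and about $\pi$, and $Ag(t)=\lambda_1\cos t\,g(t)$. For $e_0=(1,0,0,\dots)$ we get

$$e_m=\frac2\pi\lambda_1^m\int_0^\pi g(t)\sin t\,\cos^mt\,dt .$$

By Watson's lemma, $\int_0^{\pi/2}t^{2l+1}\sin t\cos^mt\,dt\sim m^{-l-3/2}(c_{l0}+c_{l1}m^{-1}+\cdots)$ with $c_{l0}>0$. Taylor expansion of $g$ at $0$ and $\pi$ therefore gives (1.1) with $\alpha_{1l}=\alpha_{2l}=-\frac32-l$.

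The vector $y_{1l}$ is a nonzero multiple of $g^{(2l+1)}(0)$ plus a combination of lower odd derivatives at 0. The same holds for $y_{2l}$ at $\pi$. These derivatives are multiples of $(i^{2l+1}(\pm\kappa)^i)_{i\ge1}$, so the $y_{jl}$ are linearly independent.

## 3. Statement of the results on convergence and stability

For a pair $a=(j,l)$ write $\lambda_a=\lambda_j$, and define its *weight* to be

$$n^{\alpha_{jl}-l}\,|\lambda_j|^n.\tag{3.1}$$

Note that the exponent is $\alpha_{jl}-l$ and not $\alpha_{jl}$. Assume that there are at least $k+1$ pairs. List their weights, with repetitions, by decreasing order of growth, and denote the $(k+1)$st by

$$d(n)=n^\beta\rho^n.\tag{3.2}$$

Let $S_+$ be the set of pairs whose weight has larger order than $d$, and $S_0$ the set of pairs whose weight equals $d$. Both sets are finite, and the $\lambda_a$ with $a\in S_0$ are distinct. Put

$$\tau=k-|S_+|,\qquad\text{so that}\quad 0\le\tau<|S_0|.$$

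We call the case $\tau>0$ a *tie*. Our standing assumption is that

$$\text{the vectors }y_a,\ a\in S_+\cup S_0,\text{ are linearly independent.}\tag{3.3}$$

The leading terms require some more notation. Let $V$ be the span of the vectors in (3.3), and $V_+$ the span of those with $a\in S_+$. Define a polynomial $\Pi$ and an operator $T$ on $V$ by

$$\Pi(\lambda)=\prod_{a\in S_+}(\lambda-\lambda_a),\qquad Ty_{jl}=\lambda_j\sum_{i\le l}\binom{\alpha_{ji}}{\alpha_{ji}-\alpha_{jl}}y_{ji}.\tag{3.4}$$

A binomial coefficient with non-integer lower index is read as 0. The operator $T$ is triangular with diagonal entries $\lambda_a$, so $T$ and $T-I$ are invertible. Also, $T$ preserves $V_+$, and $Ty_a-\lambda_ay_a\in V_+$ for $a\in S_0$.

For $a=(j,l)\in S_0$, the zero of $\Pi$ at $\lambda_j$ has order exactly $l$. Hence

$$\eta_a=\frac{\lambda_j^l\,\Pi^{(l)}(\lambda_j)}{l!}\prod_{i<l}(\alpha_{jl}-\alpha_{ji})\ne0 .$$

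Given vectors $z_a\in y_a+V_+$ and numbers $\zeta=(\zeta_a)_{a\in S_0}$ of modulus one, put

$$N_\zeta(\phi)=\sum_{a\in S_0}\zeta_a\eta_a(\lambda_a-1)\phi(\lambda_a)z_a,\qquad\phi\in\mathcal P_\tau.\tag{3.5}$$

For MPE and RRE we take $z_a$ orthogonal to $V_+$. Finally, let $\mu$ be one of the $\lambda_a$, $a\in S_0$, and put $\theta_a=\lambda_a/\mu$ and $\theta^n=(\theta_a^n)_{a\in S_0}$. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants for large $n$.

**Theorem 3.1.** *Assume (1.1)–(1.3) and (3.3).*

*(a) There is $c>0$ such that, for all large $n$ and all $P\in\mathcal P_k$ with $P(1)=1$,*

$$\|x_{n+q}[P]-s\|\ge c\,d(n)\|P\|\ge c\,d(n).\tag{3.6}$$

*(b) For RRE, $s_{n,k}$ exists for all large $n$. Let $\phi_\zeta\in\mathcal P_\tau$ minimize $\|N_\zeta(\phi)\|$ subject to $\Pi(1)\phi(1)=1$. Then*

$$s_{n,k}-s=n^\beta\mu^n\left[T^q(T-I)^{-1}N_{\theta^n}(\phi_{\theta^n})+o(1)\right],\qquad P=\Pi\phi_{\theta^n}+o(1).\tag{3.7}$$

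*In particular, the method is stable and $\|s_{n,k}-s\|\asymp d(n)$.*

*(c) If $\tau=0$, the conclusions of (b), with $\phi_\zeta=1/\Pi(1)$, also hold for MPE. They hold for MMPE provided*

$$\det\,[Q_i(y_a)]_{1\le i\le k,\ a\in S_+}\ne0,\tag{3.8}$$

*and for TEA provided*

$$Q(y_{j0})\ne0\ \text{ for }(j,0)\in S_+,\qquad \alpha_{j,l-1}=\alpha_{jl}+1\ne0\ \text{ for }(j,l)\in S_+,\ l\ge1.\tag{3.9}$$

*For these two methods, $z_a$ is the unique vector in $y_a+V_+$ annihilated by $Q_1,\dots,Q_k$ or by $Q,QT,\dots,QT^{k-1}$, respectively.*

We now turn to MPE in general. Let $\psi_\zeta$ be the monic polynomial of degree $\tau$ that minimizes $\|N_\zeta(\psi)\|$, and put $f(\zeta)=\psi_\zeta(1)$. Let $G$ be the closure of $\{\theta^n:n\ge0\}$. Call $n$ *$C$-good* if the MPE approximation exists and satisfies $\|s_{n,k}-s\|\le C\,d(n)$ and $\|P\|\le C$.

**Theorem 3.2.** *Assume (1.1)–(1.3) and (3.3). There are numbers $f_n=f(\theta^n)+o(1)$ such that, for large $n$, the MPE approximation exists if and only if $f_n\ne0$. In that case*

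$$\|s_{n,k}-s\|\asymp d(n)/|f_n|,\qquad\|P\|\asymp1/|f_n|.\tag{3.10}$$

*(a) All large $n$ are $C$-good for some $C$ if and only if $f$ has no zero on $G$.*

*(b) If $\rho\le1$, there are $C$ and $L$ such that any $L$ consecutive positive integers include a $C$-good one.*

*(c) Suppose that $\rho\le1$ and that the multiplicative group generated by the $\theta_a$ is torsion-free. Then the lower density of the $C$-good integers tends to 1 as $C\to\infty$.*

*(d) Suppose, in addition to the hypotheses of (c), that $x_{m+1}=Ax_m+b$ in Euclidean $\mathbb C^M$, where $A$, $b$ and $x_0$ have algebraic entries. Then the MPE approximation exists for all large $n$, and*

$$\lim_{n\to\infty}\|s_{n,k}-s\|^{1/n}=\rho .$$

**Remarks.** (1) Under (1.5), $S_+$ consists of all pairs with $j\le t$, so $\tau=0$ and $d(n)=n^{p_{t+1}}|\lambda_{t+1}|^n$. Conditions (3.8) and (3.9) then become conditions (3.6) and (3.7) of [12]. Thus Theorem 3.1 contains Theorems 3.1 and 3.2 of [12].

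(2) By (3.6), no choice of coefficients improves on the order $d(n)$, and every choice that attains it is stable.

(3) Taking $P=1$ in (3.6) shows that $\rho\le1$ whenever $x_m$ is bounded. Theorem 3.2(b) therefore applies to every convergent sequence satisfying the standing assumptions.

(4) We make no assertion about MMPE and TEA when $\tau>0$. Our proof of Theorem 3.2(d) gives no effective threshold for $n$.

## 4. Worked examples

**Example 1.** The first example of [12] has eigenvalues $-1\pm0.6\mathrm i$, $0.6$ and $0.1$, with degrees $1,1,3,3$. For $k=4,5,6,7,8$ we have $\tau=0$, and the errors of MPE and RRE have the exact orders

$$n^3\,0.6^n,\qquad n\,0.6^n,\qquad n^{-1}0.6^n,\qquad n^{-3}0.6^n,\qquad n^3\,0.1^n.$$

Of these five values, (1.5) admits only $k=4$ and $k=8$.

For the sequence generated by (2.1), the error of RRE has the exact order

$$n^{-3/2-2\lfloor k/2\rfloor}\,(2\sqrt{\sigma_1\sigma_2})^n$$

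for every $k$. Ties occur exactly for odd $k$.

The remaining examples are linear iterations in $\mathbb C^2$ with $k=\tau=1$. In them we may take

$$f_n=1-\frac{(u_n,u_{n+1})}{(u_n,u_n)}.$$

**Example 2.** Let $A=\operatorname{diag}(\lambda,\bar\lambda)$ with $\lambda$ nonreal, and let $u_0=(1,1)^T$. Then $f_n=1-\operatorname{Re}\lambda$. For any $\rho>1$ we can choose $|\lambda|=\rho$ and $\operatorname{Re}\lambda=1$, and then MPE exists for no $n$. So the threshold $\rho\le1$ is sharp.

**Example 3.** Let $A=\begin{pmatrix}0&3/2\\1/2&0\end{pmatrix}$ and $u_0=(1,1)^T$. Then $f_0=0$ and $A^2=\frac34I$, so MPE fails to exist for every even $n$. The ratio of the eigenvalues is $-1$. So torsion-freeness cannot be omitted from (c) or (d).

**Example 4.** Let $A=\begin{pmatrix}0.3&-0.08\\2&0.3\end{pmatrix}$ and $b=0$. The eigenvalues are $0.3\pm0.4\mathrm i$. Their ratio $(-7+24\mathrm i)/25$ is not an algebraic integer, so it is not a root of unity. By (d), $\|s_{n,1}-s\|^{1/n}\to\frac12$ for every rational $x_0\ne0$.

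For real $u_n=(x,y)^T$ we have $f_n=0.7-1.92xy/(x^2+y^2)$, which vanishes exactly on two lines. The matrix $2A$ is similar to an irrational rotation. Hence the preimages of these lines under the $A^n$, $n\ge n_0$, have dense union for each $n_0$. The set of real $u_0$ with $0<|f_n|<4^{-n}$ for some $n\ge n_0$ is therefore open and dense.

By Baire's theorem and (3.10), the MPE approximations are unbounded for a residual set of real $x_0$, although $x_m\to s$. So the arithmetic hypothesis cannot be omitted from (d).

## 5. Proofs of the main results

The first lemma explains the weights (3.1).

**Lemma 5.1.** *Let $\lambda\ne0$, let $\alpha_0>\dots>\alpha_p$ be real, and let $c_m=(m^{\alpha_l}\lambda^m)_{l=0}^p\in\mathbb C^{p+1}$. For large $n$ and all $P\in\mathcal P_k$,*

$$c_n[P]=\sum_{l=0}^pn^{\alpha_l-l}\lambda^nL_{l,n}(P)\,\epsilon_l(n).\tag{5.1}$$

*Here $\epsilon_l(n)$ tends to the $l$th coordinate vector $\epsilon_l$, and the linear functionals $L_{l,n}$ tend to*

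$$L_l(P)=\frac{\lambda^lP^{(l)}(\lambda)}{l!}\prod_{i<l}(\alpha_l-\alpha_i).$$

**Proof.** Let $\Delta$ be the forward difference, and put $\pi_\nu(P)=\lambda^\nu P^{(\nu)}(\lambda)/\nu!$ for $0\le\nu\le\max(k,p)$. Taylor's formula for $P(\lambda(1+\Delta))$ shows that the $i$th component of $c_n[P]$ is

$$\lambda^n\sum_\nu\pi_\nu(P)\,\Delta^\nu n^{\alpha_i}=\lambda^n\sum_\nu n^{\alpha_i-\nu}C_{i\nu}(n)\pi_\nu(P).$$

By the mean value theorem for differences, $C_{i\nu}(n)\to\alpha_i(\alpha_i-1)\cdots(\alpha_i-\nu+1)$. The leading principal minors of this limit matrix are the Vandermonde determinants of $\alpha_0,\dots,\alpha_l$, and these are nonzero.

For large $n$, Gaussian elimination without pivoting therefore gives $C(n)=E(n)U(n)$. Here $E$ is unit lower triangular, $U_{l\nu}=0$ for $\nu<l$, both factors converge, and $U_{ll}\to\prod_{i<l}(\alpha_l-\alpha_i)$. Now (5.1) holds with

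$$\epsilon_l(n)=\sum_{i\ge l}n^{\alpha_i-\alpha_l}E_{il}(n)\epsilon_i,\qquad L_{l,n}=\sum_{\nu\ge l}n^{l-\nu}U_{l\nu}(n)\pi_\nu,$$

and these have the stated limits. □

The next lemma reduces all four methods to one finite-dimensional problem. In its statement, each $o(1)$ is a linear function of $(v,\phi)$ whose operator norm tends to 0.

**Lemma 5.2.** *Fix any vectors $z_a\in y_a+V_+$, $a\in S_0$. For large $n$ there is a linear bijection $P\leftrightarrow(v,\phi)$, depending on $n$, between $\mathcal P_k$ and $V_+\times\mathcal P_\tau$. In it, $\phi$ is the quotient of $P$ on division by $\Pi$, and for each fixed $i\ge0$,*

$$P=\Pi\phi+o(1),\tag{5.2}$$

$$e_{n+i}[P]=n^\beta\mu^n\left[T^i(T-I)^{-1}\big(v+N_{\theta^n}(\phi)\big)+o(1)\right],\tag{5.3}$$

$$u_{n+i}[P]=n^\beta\mu^n\left[T^i\big(v+N_{\theta^n}(\phi)\big)+o(1)\right].\tag{5.4}$$

**Proof.** Let $J=J(\rho,\beta)$. Every pair with $|\lambda_j|>\rho$ lies in $S_+$, so $J$ is finite. It contains $S_+\cup S_0$. For fixed $j$, each of the sets $S_+$, $S_+\cup S_0$ and $J$ contains an initial segment of the values of $l$.

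Put $c_m=(m^{\alpha_a}\lambda_a^m)_{a\in J}$, and define $Y:\mathbb C^J\to B$ by $Y\epsilon_a=y_a$. Define $\tilde T$ on $\mathbb C^J$ by formula (3.4), with $\epsilon$ in place of $y$. By (1.3), $e_m=Yc_m+o(d(m))$. We also have

$$c_{m+1}=\tilde Tc_m+o(d(m)).$$

To see this, expand $(m+1)^\alpha=\sum_\nu\binom\alpha\nu m^{\alpha-\nu}$ for an exponent $\alpha$ of $\lambda_j$. By (1.2), every power with a nonzero coefficient is again an exponent of $\lambda_j$. If $|\lambda_j|>\rho$, the expansion is finite and all its terms are represented in $J$. If $|\lambda_j|=\rho$, the omitted tail is $o(m^\beta)$.

Since $d(n+1)\asymp d(n)$, it follows that

$$e_{n+i}[P]=Y\tilde T^ic_n[P]+o(d(n))\|P\|.\tag{5.5}$$

Apply Lemma 5.1 for each $j$, obtaining $L_{a,n}\to L_a$ and $\epsilon_a(n)\to\epsilon_a$ for $a\in J$. The equations $L_a(P)=0$, $a\in S_+$, say exactly that $\Pi$ divides $P$. Hence the map

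$$P\mapsto\big((L_a(P))_{a\in S_+},\ \phi\big)$$

is a bijection onto $\mathbb C^{S_+}\times\mathcal P_\tau$, and its inverse takes $(0,\phi)$ to $\Pi\phi$. For large $n$, the map formed with the $L_{a,n}$ is also a bijection, and the inverses converge.

We may thus use as coordinates $\phi$ and $v'=\sum_{a\in S_+}\xi_ay_a$, where

$$\xi_a=\frac{n^{\alpha_{jl}-l}\lambda_j^n}{n^\beta\mu^n}L_{a,n}(P),\qquad a=(j,l)\in S_+ .$$

The fractions tend to infinity in modulus, so $P=\Pi\phi+o(1)$ in these coordinates. For $a\in S_0$ we have $L_a(\Pi\phi)=\eta_a\phi(\lambda_a)$. The pairs outside $S_+\cup S_0$ have weights $o(d(n))$. Therefore (5.1) gives

$$\frac{c_n[P]}{n^\beta\mu^n}=\sum_{a\in S_+}\xi_a\epsilon_a+\sum_{a\in S_0}\theta_a^n\eta_a\phi(\lambda_a)\epsilon_a+o(1).$$

On $\mathbb C^{S_+\cup S_0}$, which $\tilde T$ preserves, we have $Y\tilde T=TY$. So (5.5) becomes

$$e_{n+i}[P]=n^\beta\mu^n[T^ig+o(1)],\qquad g=v'+\sum_{a\in S_0}\theta_a^n\eta_a\phi(\lambda_a)y_a .$$

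Finally, $(T-I)g=v+N_{\theta^n}(\phi)$, where

$$v=(T-I)v'+\sum_{a\in S_0}\theta_a^n\eta_a\phi(\lambda_a)\big[(T-I)y_a-(\lambda_a-1)z_a\big]\in V_+ .$$

The change of coordinates $(v',\phi)\mapsto(v,\phi)$ and its inverse are bounded uniformly in $n$. This proves (5.2) and (5.3), and (5.4) follows by subtraction. □

The relations (5.6) below are due to Sidi [11]; see Brown [2] for the Krylov subspace setting. We shall combine them with (5.7), which compares consecutive values of $n$.

**Lemma 5.3.** *Let $u_m$ be any sequence in an inner product space such that $u_n,\dots,u_{n+k}$ are linearly independent. For $j\le k$, let $P_{n,j}$ be the minimizer in*

$$R_{n,j}=\min\{\|u_n[P]\|:P\in\mathcal P_j,\ P(1)=1\}.$$

*Let $\hat P_n$ minimize $\|u_n[P]\|$ over monic $P$ of degree $k$, and put $t_n=1-R_{n,k}^2/R_{n,k-1}^2$.*

*Then RRE exists, with polynomial $P_{n,k}$. MPE exists if and only if $\hat P_n(1)\ne0$, and this holds if and only if $t_n>0$. Its polynomial $P^*=\hat P_n/\hat P_n(1)$ then satisfies*

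$$\|u_n[P^*]\|=R_{n,k}/\sqrt{t_n},\qquad P_{n,k}=(1-t_n)P_{n,k-1}+t_nP^*.\tag{5.6}$$

*In all cases,*

$$R_{n,k}\le R_{n+1,k-1},\quad\text{with equality only if }P_{n,k}(\lambda)=\lambda P_{n+1,k-1}(\lambda).\tag{5.7}$$

**Proof.** The RRE equations are the normal equations for $P_{n,k}$. Let $\chi_0,\dots,\chi_k$ be the orthonormal polynomials for the inner product $(u_n[P],u_n[P'])$. By the Cauchy–Schwarz inequality,

$$R_{n,j}^{-2}=\sum_{i\le j}|\chi_i(1)|^2,\qquad P_{n,j}=R_{n,j}^2\sum_{i\le j}\overline{\chi_i(1)}\,\chi_i .$$

The solutions of the homogeneous MPE equations are the multiples of $\chi_k$, and $\hat P_n$ is one of them. Since $t_n=R_{n,k}^2|\chi_k(1)|^2$, the existence criterion and (5.6) follow.

For (5.7), note that $\lambda P_{n+1,k-1}(\lambda)$ is admissible in the problem defining $R_{n,k}$ and gives the value $R_{n+1,k-1}$. The minimizer of that problem is unique. □

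### 5.1. The lower bound and the proof for RRE

Suppose $v+N_\zeta(\phi)=0$. By (3.3), $\phi$ vanishes at $|S_0|>\tau$ distinct points, so $\phi=0$ and then $v=0$. By compactness, $\|v+N_\zeta(\phi)\|$ is comparable to $\|v\|+\|\phi\|$, uniformly in $\zeta$. Lemma 5.2 now gives, uniformly in $P\in\mathcal P_k$,

$$\|e_{n+q}[P]\|\asymp\|u_n[P]\|\asymp d(n)(\|v\|+\|\phi\|)\ge c\,d(n)\|P\|.\tag{5.8}$$

This proves Theorem 3.1(a). It also shows that $u_n,\dots,u_{n+k}$ are independent for large $n$, so RRE exists.

Take $z_a\perp V_+$. In the coordinates $(v,\phi)$, RRE minimizes the Hermitian form $\|u_n[P]\|^2/d(n)^2$ subject to $P(1)=1$. By (5.4) and (5.2), the form and the constraint functional differ by $o(1)$ from

$$\|v\|^2+\|N_{\theta^n}(\phi)\|^2\qquad\text{and}\qquad\Pi(1)\phi(1),\tag{5.9}$$

respectively. The minimizer of such a problem depends continuously on the positive definite form and the nonzero functional. The data (5.9) lie in a compact set of such pairs. Hence the RRE solution has $v=o(1)$ and $\phi=\phi_{\theta^n}+o(1)$.

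Substituting in (5.2) and (5.3) gives (3.7). Since $\phi_\zeta$ is continuous and never zero, stability and the exact order follow. This proves Theorem 3.1(b). □

### 5.2. The proofs for MMPE and TEA

Here $\tau=0$, so $\dim V_+=k$ and $\phi$ is a constant. Put $F_i=Q_i$ for MMPE and $F_i=QT^{i-1}$ for TEA, $1\le i\le k$.

We first check that the $F_i$ are linearly independent on $V_+$. For MMPE this is (3.8). For TEA, their common kernel in $V_+$ is $T$-invariant by the Cayley–Hamilton theorem. If it were nonzero, it would contain an eigenvector of $T$. By (3.9), each block of $T$ on $V_+$ has nonzero superdiagonal entries $\lambda_j\alpha_{j,l-1}$. So every eigenvector in $V_+$ is a multiple of some $y_{j0}$, and $Q$ does not annihilate it.

We can therefore choose the $z_a$ as in Theorem 3.1(c). By (5.4), the equations of the method become

$$F_i(v)+o(1)=0,\qquad1\le i\le k,$$

where $o(1)$ is linear in $(v,\phi)$. For large $n$, their solutions are the multiples of one pair $(v_n,1)$, and $v_n\to0$. The corresponding polynomial tends to $\Pi$. Since $\Pi(1)\neq0$, it can be normalized in exactly one way, and (5.3) gives (3.7). □

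### 5.3. The proofs for MPE

A polynomial $P$ is monic of degree $k$ exactly when $\phi$ is monic of degree $\tau$. Apply the argument of Section 5.1 with this constraint. It shows that $\hat P_n$ has coordinates $v=o(1)$ and $\phi=\psi_{\theta^n}+o(1)$. Hence

$$\hat P_n=\Pi\psi_{\theta^n}+o(1),\qquad\|\hat P_n\|\asymp1,\qquad\|e_{n+q}[\hat P_n]\|\asymp d(n).$$

Put $f_n=\hat P_n(1)/\Pi(1)$. Lemma 5.3 gives the existence criterion and (3.10). If $\tau=0$, then $\psi_\zeta=1$, and (5.3) completes the proof of Theorem 3.1(c).

We use the standard facts about rotations of a torus. The set $G$ is a compact group, and every tail of the sequence $\theta^n$ is dense in it. This sequence visits each nonempty open subset of $G$ with bounded gaps, and it is equidistributed for the Haar measure of $G$.

By the normal equations for $\psi_\zeta$, the function $f$ is a quotient of trigonometric polynomials whose denominator is a positive Gram determinant. So $f$ is real analytic. In particular $\liminf|f_n|=\min_G|f|$, which proves Theorem 3.2(a).

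The remaining parts rest on the following lemma.

**Lemma 5.4.** *If $\rho\le1$, then $f$ does not vanish identically on $G$.*

**Proof.** We may assume $\tau\ge1$. Consider the sequence

$$\tilde u_m=\sum_{a\in S_0}\eta_a(\lambda_a-1)\lambda_a^mz_a,\qquad\text{for which}\quad\tilde u_n[\phi]=\mu^nN_{\theta^n}(\phi).$$

Any $\tau+1$ consecutive terms are independent. We apply Lemma 5.3 to this sequence with $\tau$ in place of $k$, and use its notation. The monic minimizer is $\psi_{\theta^n}$.

Suppose that $f(\theta^n)=0$ for all $n\ge0$. Then $t_n=0$, so $R_{n,\tau}=R_{n,\tau-1}$ and $P_{n,\tau}=P_{n,\tau-1}$. By (5.7),

$$R_{n,\tau-1}\le R_{n+1,\tau-1},$$

with equality only if $P_{n,\tau-1}=\lambda P_{n+1,\tau-1}$. Equality cannot hold for all of $n=0,\dots,\tau-1$, because $P_{0,\tau-1}=\lambda^\tau P_{\tau,\tau-1}$ would then have degree at least $\tau$. Thus

$$R_{n,\tau-1}\ge R_{\tau,\tau-1}>R_{0,\tau-1}\qquad(n\ge\tau).$$

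On the other hand, $R_{n,\tau-1}=\rho^nh(\theta^n)\le h(\theta^n)$, where

$$h(\zeta)=\min\{\|N_\zeta(\phi)\|:\phi\in\mathcal P_{\tau-1},\ \phi(1)=1\}$$

is continuous. Along a subsequence, $\theta^n\to\theta^0$. Hence $\liminf R_{n,\tau-1}\le h(\theta^0)=R_{0,\tau-1}$, a contradiction. □

**Proof of Theorem 3.2(b).** By Lemma 5.4, the open set $\{\zeta\in G:|f(\zeta)|>\varepsilon\}$ is nonempty for some $\varepsilon>0$. The sequence $\theta^n$ visits it with bounded gaps. At all sufficiently late visits, $|f_n|>\varepsilon/2$, and (3.10) applies. □

**Proof of Theorem 3.2(c).** The characters of $G$ are restrictions of monomials, and each is determined by its value at $\theta$. The character group is thus isomorphic to the group generated by the $\theta_a$. As this group is torsion-free, $G$ is connected, and hence a torus.

By Lemma 5.4 and analyticity, the zero set of $f$ in $G$ has measure zero. By equidistribution, the upper density of $\{n:|f(\theta^n)|\le\varepsilon\}$ is at most the measure of the closed set $\{|f|\le\varepsilon\}$. This measure tends to 0 with $\varepsilon$, and (3.10) completes the proof. □

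For (d) we need a consequence of the subspace theorem, due to Evertse [3] and to van der Poorten and Schlickewei. A full proof is in [4, Theorem 6].

> Let $\Phi(n)=\sum_ia_i(n)\nu_i^n$ be a finite sum, where the $a_i$ are nonzero polynomials with algebraic coefficients and the $\nu_i$ are nonzero algebraic integers. Suppose that $\max|\nu_i|>1$ and that no ratio $\nu_i/\nu_j$, $i\neq j$, is a root of unity. Then, for each $\varepsilon>0$, we have $|\Phi(n)|\ge(\max|\nu_i|)^{n(1-\varepsilon)}$ for all large $n$.

Now let $\Phi$ be any exponential polynomial with algebraic coefficients and nonzero algebraic $\nu_i$. Let $L$ be a common multiple of the orders of the roots of unity among the $\nu_i/\nu_j$. Restrict $\Phi$ to a residue class modulo $L$, collect equal roots, and multiply by $D^n$ for a suitable integer $D$. The quoted theorem then gives:

$$\text{on each class, either }\Phi\equiv0\text{ or }|\Phi(n)|^{1/n}\text{ has a finite positive limit.}\tag{5.10}$$

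**Proof of Theorem 3.2(d).** Put $H(n)=\det[(u_{n+i},u_{n+j})]_{i,j=0}^{k-1}$, which is positive for large $n$. By Cramer's rule, $H(n)\hat P_n(1)$ is, like $H(n)$, a polynomial with integer coefficients in the inner products $(u_{n+i},u_{n+j})$. Since $u_m=A^mu_0$, both are exponential polynomials with algebraic data for large $n$. Choose $L$ so that (5.10) holds for both.

Since $G$ is a torus, the map $\zeta\mapsto\zeta^L$ is onto. So $\theta^n$ is dense in $G$ along every tail of every residue class. By Lemma 5.4, $\limsup|\hat P_n(1)|>0$ on each class.

It follows from (5.10) that, on each class, $\hat P_n(1)$ is eventually nonzero and $|\hat P_n(1)|^{1/n}$ has a limit. This limit is 1, because $\hat P_n(1)$ is bounded and does not tend to 0. Hence $|f_n|^{1/n}\to1$, and (3.10) gives the result. □

## 6. Extension to bounded iteration operators

If only root rates are wanted, no expansion is needed. Let $B$ be a Hilbert space, let $A$ be a bounded operator with $K=\|(I-A)^{-1}\|<\infty$, and let $x_{m+1}=Ax_m+b$. Take $q=0$ and put

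$$\rho_j=\inf_{0\ne P\in\mathcal P_j}\ \limsup_{n\to\infty}\|u_n[P]\|^{1/n}.\tag{6.1}$$

The $u_n[P]$ are Taylor coefficients of $z^jP(1/z)\sum u_mz^m$. Hence $1/\rho_j$ is the radius of the largest disc in which $\sum u_mz^m$ is meromorphic with at most $j$ poles, counted by order. In (6.1) the polynomial is fixed. Part (a) below shows that letting it depend on $n$ does not improve the root rate.

**Theorem 6.1.** *In this setting, assume that $u_n,\dots,u_{n+k}$ are linearly independent for every $n$.*

*(a) Every choice of polynomials in (1.4) satisfies $\limsup\|s_{n,k}-s\|^{1/n}\ge\rho_k$. For RRE equality holds, and $\|P\|\le(1+2K)^k$ for every $n$.*

*(b) If $\rho_k<\sigma<1$, then for infinitely many $n$ MPE exists and satisfies*

$$\|u_n[P]\|\le\frac{R_{n,k}}{\sqrt{1-\sigma^2}},\qquad\|P\|\le\frac{2(1+2K)^k}{1-\sigma^2}.$$

**Proof.** We have $(A-I)(s_{n,k}-s)=u_n[P]$, so errors and residuals are comparable. For the rates in (a) it is therefore enough to show that $\limsup R_{n,k}^{1/n}=\rho_k$. Removing a factor $\lambda-1$ from $P$ does not change the upper limit in (6.1). Hence

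$$\limsup R_{n,j}^{1/n}\le\rho_j\qquad(j\le k).\tag{6.2}$$

*Stability.* This is the usual bound on harmonic Ritz values. Write $P_{n,j}=\prod_{i=1}^j(1-\kappa_i(1-\lambda))$, allowing $\kappa_i=0$. Let $w\neq0$ be the result of applying all factors but the $i$th to $u_n$. Then $\kappa_i$ minimizes $\|w-\kappa(I-A)w\|$, so $|\kappa_i|\le\|w\|/\|(I-A)w\|\le K$. Thus $\|P_{n,j}\|\le(1+2K)^j$.

*A bound for Hankel determinants.* We modify the factors of $P_{n,j}$. If $|\kappa_i|\ge1/(2\|I-A\|)$, divide the $i$th factor by $\kappa_i$. Otherwise $I-\kappa_i(I-A)$ has an inverse of norm at most 2, and we replace the factor by $\lambda$. This gives a monic $\tilde P_j$ of degree $j$ with $\|u_n[\tilde P_j]\|\le CR_{n,j}$, where $C$ does not depend on $n$. For any bounded functional $Q$, column operations now give

$$\left|\det[Q(u_{n+i+j})]_{i,j=0}^k\right|=\left|\det[Q(A^iu_n[\tilde P_j])]_{i,j=0}^k\right|\le C'\prod_{j=0}^kR_{n,j}.\tag{6.3}$$

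Let $\rho_j(Q)$ be defined by (6.1) for the scalar sequence $Q(u_m)$. Hadamard's theorem on radii of meromorphy [5] states that the upper limit of the $n$th root of the left side of (6.3) is $\rho_0(Q)\cdots\rho_k(Q)$.

*Choice of $Q$.* We claim that some $Q$ has $\rho_j(Q)\ge\rho_j$ for all $j\le k$. Fix $j$, a rational $r$ with $0<r<\rho_j$, and an integer $C$. Let $X$ be the set of $Q$ for which some $P\in\mathcal P_j$ with $\|P\|=1$ satisfies $|Q(u_n[P])|\le Cr^n$ for all $n$. By compactness, $X$ is closed. These countably many sets cover all $Q$ that violate the claim. By Baire's theorem it suffices to show that $X$ contains no open ball.

Suppose it contains one. For $Q$ in the ball, $\Phi_Q(z)=\sum Q(u_m)z^m$ is meromorphic in $|z|<1/r$ with at most $j$ poles. By linearity, every $\Phi_Q$ is meromorphic there with finitely many poles. Choose $Q_0$ in the ball with the largest number of poles.

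For any $Q$ and all but finitely many $t$, the pole order of $\Phi_{Q_0}+t\Phi_Q$ at each point is the larger of the orders of $\Phi_{Q_0}$ and $\Phi_Q$. Taking $t$ small shows that the poles of $\Phi_Q$, with their orders, are among those of $\Phi_{Q_0}$. So a single nonzero $P\in\mathcal P_j$ satisfies $\limsup|Q(u_n[P])|^{1/n}\le r$ for all $Q$. The uniform boundedness principle gives $\rho_j\le r$, a contradiction. The claim follows.

For this $Q$, (6.2) and (6.3) give

$$\rho_0\cdots\rho_k\le\rho_0\cdots\rho_{k-1}\,\limsup R_{n,k}^{1/n}.$$

If $\rho_k>0$, all the $\rho_j$ with $j\le k$ are positive and we may cancel. If $\rho_k=0$, (6.2) suffices. This proves (a).

For (b), (6.2) forces $R_{n,k}\le\sigma R_{n-1,k}$ for infinitely many $n$. By (5.7), $R_{n-1,k}\le R_{n,k-1}$. So $t_n\ge1-\sigma^2$ for these $n$, and both bounds follow from (5.6) and the stability estimate. □

**Note.** The residual constant in (b) is sharp as $\sigma\downarrow\rho_k$, already for $k=1$. In Example 2, take $|\lambda|=\rho<1$ and $\operatorname{Re}\lambda=\rho^2$. Then $u_{n+1}\perp u_{n+1}-u_n$, so $R_{n,1}=\rho R_{n,0}$. Hence $\rho_1=\rho$ and $t_n=1-\rho^2$ for every $n$.
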